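# A Threshold of ln ln m for Two-stage Robust Covering with Mixed Integer Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well integer recourse can be handled without the extra level of nesting that exact algorithms use. The setting is two-stage robust covering with nonnegative data, no upper bounds on variables, complete recourse, a cardinality-constrained uncertainty set, and $m$ mixed integer recourse variables. Relaxing the recourse problem can lose a factor $\Omega(\log m)$. We show that the relaxed robust problem, together with one mixed integer program of polynomial size, yields a solution and a certified bound within a factor $(1+o(1))\ln\ln m$ of the optimum. If the first stage is continuous, polynomially many mixed integer programs suffice for the whole procedure. We then prove a matching lower bound. Under quasi-polynomial reductions, estimating the optimal value within $(1-\epsilon)\ln\ln m$ is $\Pi_2^p$-hard without a first stage and $\Sigma_3^p$-hard with an integer first stage.

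Key words: two-stage robust optimization, mixed integer recourse problem, covering, approximation threshold, polynomial hierarchy

## 1 Introduction

Robust optimization (RO) evaluates a decision by its worst performance over an uncertainty set. In two-stage RO (Ben-Tal et al. 2004), a decision $\mathbf y$ is fixed first, a scenario $\mathbf u$ is revealed, and a recourse decision $\mathbf v$ follows:

$$\min_{\mathbf y\in\mathbb Y}\ \mathbf{cy}+\max_{\mathbf u\in\mathbb U}\ \min_{\mathbf v\in\mathbb V(\mathbf y,\mathbf u)}\mathbf{gv}.\tag{1}$$

When the recourse problem is a linear program (LP), a worst scenario can be found by one mixed integer program (MIP), and column-and-constraint generation solves (1) (Zeng and Zhao 2013). For an MIP recourse problem, Zhao and Zeng (2012) place a second generation loop inside the first. Later complexity results explain why an extra level appears: integer recourse makes (1) $\Sigma_3^p$-hard (Goerigk et al. 2022, Grüne et al. 2026, Poss et al. 2026).

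Zhao and Zeng (2012) close by asking for methods that trade solution quality against computing time in an optimal way. Common ways of doing so include stopping the nested algorithm early, preparing a few recourse plans (Hanasusanto et al. 2015), and using decision rules (Bertsimas and Georghiou 2015). All of them call an MIP solver a limited number of times. NP-hardness does not limit such methods, and the hardness of exact optimization does not say how close they can come.

We study this question for covering models under the cardinality-constrained uncertainty set of Bertsimas and Sim (2004). Known guarantees for these models concern polynomial-time algorithms. For robust set cover with $n$ elements and $m$ sets, Feige et al. (2007) obtain the ratio $O(\log m\log n)$. Gupta et al. (2014) improve it to $O(\log m+\log n)$ when the costs of the two stages are proportional. For continuous variables, affine rules achieve $O(\log m/\log\log m)$ (El Housni and Goyal 2021). With integer recourse, no polynomial-time algorithm achieves $o(\log m)$ unless P = NP (Dinur and Steurer 2014). Inapproximability at higher levels of the polynomial hierarchy is known for other problems (Ko and Lin 1995, Umans 1999, Haviv et al. 2007). We know of no earlier result that determines what an MIP solver adds for robust covering.

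In this paper, we show that the answer is doubly logarithmic. We provide (i) a single MIP, the *pool problem*, which reduces the loss from relaxing the recourse problem to $(1+o(1))\ln\ln m$; (ii) a $\Pi_2^p$-hardness result showing that this ratio is the limit of MIP-based methods for the max–min subproblem; and (iii) a $\Sigma_3^p$-hardness result showing that, with an integer first stage, it remains the limit even if an exact solver for that subproblem is available. The limits in (ii) and (iii) assume that the quasi-polynomial version of the polynomial hierarchy does not collapse.

Several ingredients come from earlier work. The observation that a cover of a random sample covers most elements is used by Grandoni et al. (2013) for universal set cover. Our version follows the margin argument of Schapire et al. (1998). Rounding followed by repair is standard (Srinivasan 2001). Section 4.2 adapts the set cover reduction of Lund and Yannakakis (1994) and Feige (1998), with small partition systems as in Trevisan (2001). The use of lists in Section 4.4 is in the spirit of Umans (1999). The new steps are the pool problem, its combination with the relaxation, and the construction in Section 4.3, which controls an adversary whose only restriction is a budget.

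Section 2 gives the model and the main results. Section 3 develops the algorithm, and Section 4 proves the lower bounds. Section 5 concludes.

## 2 Two-stage Robust Covering with MIP Recourse

We consider

$$\mathrm{OPT}=\min_{\mathbf y\in\mathbb Y}\ \mathbf{cy}+\mathcal Q(\mathbf y),\qquad 
\mathcal Q(\mathbf y)=\max_{\mathbf u\in\mathbb U}\ \min_{\mathbf v\in\mathbb V}\{\mathbf{gv}:\ \mathbf{Dy}+\mathbf{Gv}\ge \mathbf b+\boldsymbol\xi\circ\mathbf u\},\tag{2}$$

where $\circ$ is the componentwise product and

$$\mathbb U=\Big\{\mathbf u\in\{0,1\}^n:\sum_e u_e\le\Gamma\Big\},\qquad \Gamma\in\{1,\dots,n\}.$$

The set $\mathbb V$ consists of the vectors in $\mathbb R^m_+$ whose designated components are integer. The set $\mathbb Y$ consists of the nonnegative vectors that have designated integer components and satisfy $\mathbf{Ay}\ge\mathbf a$. All data are nonnegative and rational. We assume complete recourse, that is, every row of $\mathbf G$ has a positive entry. A penalty for unserved demand ensures this. Since $\mathbb U$ is finite, (2) is equivalent to a large MIP and has an optimal solution.

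Following Zhao and Zeng (2012), we call the evaluation of $\mathcal Q(\mathbf y)$ the subproblem **SP**. After $\mathbf{Dy}$ is subtracted from the demands and negative demands are set to zero, **SP** is an instance of (2) without a first stage.

We normalize (2) without changing its value. Delete rows with $b_e+\xi_e=0$. Delete recourse variables of zero cost, together with the rows they cover. Scale the rows so that $b_e+\xi_e=1$, and replace $G_{ej}$ by $\min\{G_{ej},1\}$ whenever $v_j$ is integer.

Let $w_e$ be the least cost of achieving $\mathbf G_e\mathbf v\ge1$ with a single recourse variable. Variable $j$ does so at cost $g_j/G_{ej}$ if it is continuous and $g_j\lceil 1/G_{ej}\rceil$ if it is integer. Hence

$$G_{ej}\le 2g_j/w_e\qquad\text{for all }e,j.\tag{3}$$

The *relaxed problem* **RP** is the normalized problem with $\mathbb V$ replaced by $\mathbb R_+^m$. It retains any first-stage integrality.

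An *$\alpha$-approximation* returns $\mathbf y\in\mathbb Y$ and a number $UB$ such that

$$\mathbf{cy}+\mathcal Q(\mathbf y)\le UB\le\alpha\,\mathrm{OPT}.$$

This is the guarantee supplied by a generation algorithm that stops with $UB\le\alpha\,LB$.

**Theorem 1.** *Problem (2) has a deterministic $(\ln\ln m+\ln\ln\ln m+O(1))$-approximation that solves* **RP** *once and one MIP of polynomial size. If $\mathbf y$ is continuous, it runs in polynomial time with an MIP oracle. If there is no first stage, two MIPs suffice.*

The ratio does not depend on $n$, $\Gamma$ or the magnitude of the data. In the next result, quasi-polynomial time means $2^{(\log\nu)^{O(1)}}$ for inputs of size $\nu$.

**Theorem 2.** *Fix $\epsilon>0$. Given an instance of (2) and a number $t>0$, consider the problem of distinguishing $\mathrm{OPT}\le t$ from $\mathrm{OPT}>(1-\epsilon)\,t\ln\ln m$. Under deterministic quasi-polynomial reductions, it is*

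*(i) $\Pi_2^p$-hard without a first stage, and*

*(ii) $\Sigma_3^p$-hard with an integer first stage.*

*Both statements hold with $0$–$1$ matrices, $\mathbf b=\mathbf 0$, $\boldsymbol\xi=\mathbf 1$, and integer recourse variables of unit cost.*

**Corollary 1.** *Fix $\epsilon>0$.*

*(i) No polynomial-time algorithm with an MIP oracle is a $(1-\epsilon)\ln\ln m$-approximation for* **SP***, unless every problem in $\Pi_2^p$ can be solved in quasi-polynomial time with an NP oracle.*

*(ii) No polynomial-time algorithm with exact oracles for MIP,* **RP** *and* **SP** *is a $(1-\epsilon)\ln\ln m$-approximation for (2), unless every problem in $\Sigma_3^p$ can be solved in quasi-polynomial time with a $\Sigma_2^p$ oracle.*

*Proof.* An NP oracle can simulate an MIP oracle. Deciding whether $\mathcal Q(\mathbf y)>t$ is in $\Sigma_2^p$. So is deciding whether **RP** has value at most $t$: by Section 3.1, **RP** is described by inequalities of polynomial encoding length, and their violation can be tested in NP. Binary search therefore simulates both oracles with a $\Sigma_2^p$ oracle. Now run the algorithm on the instances of Theorem 2. □

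Either exception would collapse the quasi-polynomial version of the polynomial hierarchy.

## 3 Approximating the Robust Problem without Nesting

We construct two lower bounds on OPT. Each can be too small by a factor $\Omega(\log m)$, but the larger of the two is always within $(1+o(1))\ln\ln m$.

### 3.1 A Review of the Relaxed Problem

Let $z_R\le\mathrm{OPT}$ be the value of **RP**. Every dual solution $\boldsymbol\pi\ge\mathbf 0$ with $\boldsymbol\pi\mathbf G\le\mathbf g$ satisfies $\pi_e\le w_e$. So the worst relaxed recourse cost at $\mathbf y$ is the value of the MIP

$$\max\Big\{\boldsymbol\pi(\mathbf b-\mathbf{Dy})+\sum_e\xi_e\pi'_e:\ \boldsymbol\pi\mathbf G\le\mathbf g,\ \ 0\le\pi'_e\le\pi_e,\ \ \pi'_e\le w_eu_e,\ \ \mathbf u\in\mathbb U\Big\}.\tag{4}$$

Without a first stage, (4) solves **RP**. In general, **RP** minimizes $\mathbf{cy}+\eta$ subject to $\eta\ge\boldsymbol\pi(\mathbf b+\boldsymbol\xi\circ\mathbf u-\mathbf{Dy})$ for all scenarios and all dual vertices, and (4) separates these inequalities. If $\mathbf y$ is continuous, polynomially many separation calls suffice (Grötschel et al. 1988).

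To see the weakness of this bound, index rows and columns by the nonzero vectors of $\mathbb F_2^d$. Let a unit-cost column cover a row when their inner product is one. Take $\mathbf b=\mathbf 0$, $\Gamma=n$ and no first stage. Then $z_R<2$, while $\mathrm{OPT}=d=\log_2(m+1)$.

### 3.2 The Pool Problem

Set $L=\lceil1+\ln(m+1)\rceil$, $\beta=5\cdot10^6L$ and $K=n+1$. The pool problem is

$$\begin{aligned}\mathbf{PP}:\quad z_P=\min\ &\eta\\
\text{s.t. }&\mathbf{cy}+\mathbf{gv}^l\le\eta,&&l=1,\dots,K\\
&\mathbf{Dy}+\mathbf{Gv}^l\ge\mathbf b+\boldsymbol\xi\circ\mathbf u^l,&&l=1,\dots,K\\
&\frac{\Gamma w_e}{K}\sum_{l=1}^K(1-u^l_e)\le\beta\eta,&&e=1,\dots,n\\
&\mathbf y\in\mathbb Y,\ \mathbf v^l\in\mathbb V,\ \mathbf u^l\in\{0,1\}^n.\end{aligned}\tag{5}$$

It resembles a column-and-constraint master problem, except that the decision maker chooses the vectors $\mathbf u^l$ and they need not respect the budget. The third constraint says that a row that is expensive to repair can be left out of only a few plans.

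It is not evident that (5) gives a lower bound. The reason is that a recourse decision for a random scenario, once scaled by a constant, also covers most expensive rows outside that scenario.

**Proposition 1.** *Let $T>0$, and let $p$ be a probability distribution on a set $R$ of rows with $w_e\le4T$. Put $w_0=TL/\Gamma$, and let $i(e)$ be the least integer $i\ge0$ with $w_e\le4^iw_0$. Draw $\Gamma$ rows independently from $p$. With probability at least $1/2$, every $\mathbf v\ge\mathbf 0$ that has $\mathbf{gv}\le T$ and $\mathbf G_e\mathbf v\ge1/2$ on all sampled rows satisfies*

$$\sum_{e\in B(\mathbf v)}p_e\,2^{i(e)}\le6065,\qquad\text{where } B(\mathbf v)=\{e\in R:\mathbf G_e\mathbf v<1/8\}.\tag{6}$$

*Proof.* Consider each $i\ge1$ for which $R_i=\{e\in R:i(e)=i\}$ is nonempty. Put $\omega_i=4^{i-1}w_0$ and $M_i=\lceil67iT/\omega_i\rceil$. Since $\omega_i<4T$, we have $16i\le M_i\le71iT/\omega_i$.

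An *atom* is the zero vector or $T/(M_ig_j)$ times the $j$th unit vector. A sum $\mathbf v'$ of $M_i$ atoms defines the set $H(\mathbf v')=\{e\in R_i:\mathbf G_e\mathbf v'<1/4\}$. There are at most $(m+1)^{M_i}$ such sets.

Let $\hat p$ be the empirical distribution of the sample. If $p(H)\ge8M_iL/\Gamma$, Chernoff's inequality gives $\Pr[\hat p(H)\le p(H)/2]\le \exp(-M_iL)$. The union bound over all $i$ and $H$ is at most $\sum_i\exp(-M_i)<1/2$. Thus, with probability at least $1/2$, all these sets satisfy

$$p(H)\le2\hat p(H)+8M_iL/\Gamma\le2\hat p(H)+2272\,i\,4^{-i}.\tag{7}$$

Fix such a sample and a vector $\mathbf v$ as in the statement. Draw $M_i$ independent atoms, choosing atom $j$ with probability $g_jv_j/T$ and zero otherwise. Their sum $\mathbf v'$ has mean $\mathbf v$. By (3), one atom contributes at most $a=2T/(M_i\omega_i)$ to a row of $R_i$.

By Chernoff's inequalities, a sampled row of $R_i$ belongs to $H(\mathbf v')$ with probability at most $\exp(-1/(16a))$. A row of $B(\mathbf v)\cap R_i$ lies outside $H(\mathbf v')$ with probability at most $\exp(-1/(24a))$. Both numbers are at most $\exp(-67i/48)\le4^{-i}$. Taking expectations in (7) gives

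$$(1-4^{-i})\,p(B(\mathbf v)\cap R_i)\le(2+2272\,i)4^{-i}.$$

Hence $p(B(\mathbf v)\cap R_i)\le3032\,i\,4^{-i}$. Rows with $i(e)=0$ contribute at most one to (6), so the total is at most $1+3032\sum_{i\ge1}i2^{-i}=6065$. □

**Proposition 2.** $z_P\le16\,\mathrm{OPT}$.

*Proof.* Let $\mathbf y^*$ be optimal, $T=\mathcal Q(\mathbf y^*)$, and $R=\{e:\mathbf D_e\mathbf y^*<1/2\}$. The vector $2\mathbf y^*$ meets the high demand of every row outside $R$. If $R$ is empty, the claim follows at once.

Otherwise $T>0$. For $e\in R$, the scenario that raises only row $e$, together with (3), shows that $w_e\le4T$. Let

$$\mathbb V^*=\{\mathbf v\in\mathbb V:\mathbf{gv}\le T,\ \mathbf{Dy}^*+\mathbf{Gv}\ge\mathbf b\}.$$

Every sample in Proposition 1 defines a scenario in $\mathbb U$. Its optimal recourse lies in $\mathbb V^*$ and has $\mathbf G_e\mathbf v\ge1/2$ on the sample. So for every $p$, some $\mathbf v\in\mathbb V^*$ satisfies (6).

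There are finitely many possible sets $B(\mathbf v)$. By the minimax theorem, there is a finitely supported distribution on $\mathbb V^*$ with $\Pr[e\in B(\mathbf v)]\le6065\cdot2^{-i(e)}$ for all $e\in R$. Draw $\mathbf v'$ and $\mathbf v''$ independently from it, and set $\bar{\mathbf v}=8(\mathbf v'+\mathbf v'')$. Say that $\bar{\mathbf v}$ *misses* row $e$ if $2\mathbf D_e\mathbf y^*+\mathbf G_e\bar{\mathbf v}<1$. Rows outside $R$ are never missed, and for $e\in R$,

$$\Pr[\bar{\mathbf v}\text{ misses }e]\le6065^2\,4^{-i(e)}\le6065^2\,\frac{TL}{\Gamma w_e}.$$

By Carathéodory's theorem, the same probabilities arise from at most $K$ outcomes, with weights $\theta_l$. Take $\lfloor2K\theta_l\rfloor$ copies of outcome $l$. This gives at least $K$ plans, of which we keep $K$. The fraction of plans that miss a row is at most twice the probability above.

Let $\mathbf u^l$ indicate the rows that plan $l$ does not miss. Each plan costs at most $16T$, and $2\cdot6065^2L\le16\beta$. So these plans, with $\mathbf y=2\mathbf y^*$ and $\eta=16\,\mathrm{OPT}$, are feasible in (5). □

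### 3.3 The Pool-and-Relax Algorithm

Let $\lambda=\lceil\ln\beta+\ln\ln\beta\rceil+2$.

**Pool-and-Relax Algorithm**

---

1. Solve **RP** to obtain $\mathbf y^R$ and $z_R$.
2. Solve **PP** to obtain $\mathbf y^P$, the pairs $(\mathbf v^l,\mathbf u^l)$, and $z_P$.
3. Return $\hat{\mathbf y}=\mathbf y^P+\lambda\mathbf y^R$, $\ LB=\max\{z_R,z_P/16\}$ and $UB=\lambda z_R+2z_P$. □

**Proposition 3.** $LB\le\mathrm{OPT}\le\mathbf c\hat{\mathbf y}+\mathcal Q(\hat{\mathbf y})\le UB\le(\lambda+32)LB$.

*Proof.* Since $\mathbf A\ge\mathbf 0$ and $\lambda$ is an integer, $\hat{\mathbf y}\in\mathbb Y$. In view of Proposition 2, only the third inequality needs proof.

Fix a scenario with support $S$. Averaging over $l$ in (5) gives a plan $l$ such that $S'=\{e\in S:u^l_e=0\}$ satisfies $\sum_{e\in S'}w_e\le\beta z_P$. The pair $(\mathbf y^P,\mathbf v^l)$ costs at most $z_P$ and meets all demands outside $S'$.

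Let $\mathbf v^R$ be an optimal relaxed recourse for $\mathbf y^R$ in this scenario. For continuous variables put $\tilde v_j=\lambda v^R_j$. For integer variables let the $\tilde v_j$ be independent Poisson variables with means $\lambda v_j^R$. The pair $(\lambda\mathbf y^R,\tilde{\mathbf v})$ has expected cost at most $\lambda z_R$.

For $e\in S'$, the supply $Z_e=\lambda\mathbf D_e\mathbf y^R+\mathbf G_e\tilde{\mathbf v}$ has mean at least $\lambda$. Use $1-\lambda^{-x}\ge x(1-1/\lambda)$ for $x\in[0,1]$ on the Poisson terms, and $\ln\lambda\ge1-1/\lambda$ on the deterministic terms. This gives

$$\Pr[Z_e<1]\le\lambda\,\mathbb E[\lambda^{-Z_e}]\le\lambda\exp\big(-(1-1/\lambda)\mathbb E Z_e\big)\le\lambda\exp(1-\lambda)\le1/\beta,$$

where the last step uses $\lambda\le2\ln\beta$. Repair each row of $S'$ with $Z_e<1$ at cost $w_e$. The expected repair cost is at most $z_P$. So some outcome gives a feasible recourse with total cost at most $UB$. □

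Since $\lambda=\ln\ln m+\ln\ln\ln m+O(1)$, Proposition 3 and Section 3.1 prove Theorem 1.

**Remark 1.** *The pool problem is not sufficient by itself. Without a first stage, and with $\mathbf G$ the identity, unit costs and $\mathbf b=\mathbf 0$, we have $\mathrm{OPT}=\Gamma$ and $z_P\le\Gamma/\beta$. The pool leaves rows whose individual repair costs total $O(\log m)\cdot\mathrm{OPT}$. Rounding the relaxation then pays only the logarithm of that factor.*

## 4 The Matching Lower Bound

We first build set cover instances that depend locally on a bit string. We then let the adversary choose the string through a scenario. The difficulty is that a budget does not force the chosen rows to describe any single string. Throughout, $\epsilon\in(0,1/10)$ is a fixed rational, and hidden constants may depend on it.

### 4.1 A Review of Three Known Results

**Fact 1** (assignment testers; Ben-Sasson et al. 2006, Dinur 2007). *For each $\delta_0>0$ there are constants $B$ and $\kappa>0$ with the following property. A nondeterministic circuit with input $Z$ can be converted in polynomial time into a 3-CNF formula $\psi(Z,W)$. Each clause has three distinct variables, and each variable of $W$ occurs at most $B$ times. If the circuit accepts $Z$, then $\psi(Z,\cdot)$ is satisfiable. If $Z$ has relative distance at least $\delta_0$ from every accepted string, then every $W$ violates at least a $\kappa$ fraction of the clauses.*

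The usual statement concerns deterministic circuits. To obtain this form, include the witness in the input, repeat $Z$ until it makes up half of the input, and have the circuit check that the copies agree. Then identify the copies, and apply the expander replacement of Papadimitriou and Yannakakis (1991) to all other variables.

**Fact 2** (Raz 1998). *If a two-player one-round game has at most eight answers per player and value at most $1-\kappa/3$, its $\ell$-fold parallel repetition has value at most $2^{-\kappa'\ell}$. Here $\kappa'>0$ depends only on $\kappa$.*

**Fact 3** (Arora and Sudan 2003). *There is an absolute constant $c\ge1$ with the following property. Let $0<\delta\le1/2$, let $\mathbb F$ be a finite field with $|\mathbb F|\ge(2\mu/\delta)^c$, and let $f:\mathbb F^\mu\to\mathbb F$. Suppose that the best agreement of $f$ with a univariate polynomial of degree at most $\mu$, averaged over all lines, is at least $\delta$. Then $f$ agrees with a polynomial of total degree at most $\mu$ on at least a $\delta^c$ fraction of $\mathbb F^\mu$.*

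### 4.2 Set Cover Instances with Local Dependence

**Proposition 4.** *Let $\psi(Z,W)$ be as in Fact 1, with $M$ clauses, and let $\rho$ be a sufficiently large integer. There are integers*

$$s=M^{O(\log\log\rho)},\qquad s\le k\le s\rho(\log\rho)^{O(1)},\qquad q=O(\log\log\rho),$$

*and an indexed family of sets $C_\alpha(Z)\subseteq[k]$, including all singletons, with the following properties. Here $\tau(Z)$ is the least number of these sets that cover $[k]$.*

*(a) For each $j\in[k]$ there are at most $q$ fixed positions of $Z$ that determine, for every $\alpha$, whether $j\in C_\alpha(Z)$.*

*(b) If $\psi(Z,\cdot)$ is satisfiable, then $\tau(Z)\le s$.*

*(c) If every $W$ violates at least a $\kappa$ fraction of the clauses, then $\tau(Z)>(1-2\epsilon)s\ln\rho$.*

*The membership tables can be computed in time $s^{O(1)}2^{\rho^{O(1)}}$.*

*Proof.* Each clause has three *slots*. The slots that hold the same variable of $W$ form a *class*. A slot that holds a variable of $Z$ is a class by itself. A label gives values to the three variables of a clause. It is *valid* if it satisfies the clause and agrees with $Z$.

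Consider the following game. A uniformly random slot is drawn. The first player receives its clause and returns a label. The second receives its class and returns a bit. They win if the label is valid and has that bit in the slot. Under the hypothesis of (c), the value is at most $1-\kappa/3$.

Put $h=\lceil2/\epsilon\rceil$ and $\Lambda=\lfloor(1-\epsilon)h\ln\rho\rfloor$. Choose $\ell=O(\log\log\rho)$ such that

$$2^{-\kappa'\ell}<\epsilon/(h\Lambda)^2,\qquad 3^\ell\ge(2/\epsilon)\ln\rho.\tag{8}$$

For each $\sigma\in\{0,1\}^\ell$, partition $[\rho]$ into parts $E(\sigma,1),\dots,E(\sigma,h)$, so that no collection of at most $\Lambda$ parts with distinct $\sigma$ covers $[\rho]$. Random partitions have this property. Indeed, a point avoids a given collection with probability at least $(1-1/h)^\Lambda\ge\rho^{-1+\epsilon/2}$. So the collection covers with probability at most $\exp(-\rho^{\epsilon/2})$, and there are at most $(2^\ell h+1)^\Lambda$ collections. We find suitable partitions by exhaustive search.

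A *block* consists of $\ell$ slots and $\ell h$ numbers in $[B!]$. For each $i\in[h]$, the numbers select one slot from the class of each of the $\ell$ slots, with uniform numbers giving uniform selections. Let $A_i\in[M]^\ell$ be the tuple of clauses containing the slots selected for $i$. In a uniformly random block, each $A_i$ is uniform.

The ground set has one copy of $[\rho]$ for each block. Put $s=M^\ell$, so that $k=s\rho(3(B!)^h)^\ell$. Besides the singletons, there is one set for every $A\in[M]^\ell$ and every tuple $\chi$ of labels for $A$. It is empty if $\chi$ is not valid. Otherwise, whenever $A_i=A$ in a block, it contains the part $E(\sigma,i)$ of that block, where $\sigma$ lists the bits of $\chi$ in the slots selected for $i$.

Property (a) holds with $q=3\ell h$. For (b), take for each $A$ the labels given by a satisfying assignment. In each block, all $h$ indices then produce the same $\sigma$, so the block is covered.

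For (c), suppose that a cover has at most $(1-2\epsilon)s\ln\rho$ sets. It gives each $A$ a list of valid label tuples. By Markov's inequality, in at least an $\epsilon$ fraction of the blocks the lists of $A_1,\dots,A_h$ have total size at most $\Lambda$. By (8), the singletons of the cover touch at most an $\epsilon/2$ fraction of the blocks. In a block with short lists and no singleton, two different indices must produce the same $\sigma$. So some fixed pair $i\ne i'$ does this, with lists of size at most $\Lambda$, in at least an $\epsilon/h^2$ fraction of the blocks.

In the repeated game, let the first player return a random member of the list for the clauses received. Let the second player select uniform slots in the classes received, choose a random member of the corresponding list, and return its bits in those slots. The two slot tuples are distributed like those of $i$ and $i'$ in a random block. The players therefore win with probability at least $\epsilon/(h\Lambda)^2$. This contradicts Fact 2 and (8). □

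### 4.3 Controlling the Adversary by a Budget

Let there be $H$ *sites*, and let site $i$ have a finite set $\Omega_i$ of *tags*. These will connect the scenario to the first stage. Suppose that for every $X\in\{0,1\}^{2^\mu}$ and every tag $\omega$ we have sets $C_\alpha(X,\omega)\subseteq[k]$, including the singletons, with cover number $\tau(X,\omega)$. Suppose also that membership of $j$ depends only on $\alpha$, on $\omega$, and on the bits of $X$ in a fixed set $Q_j$, where $1\le|Q_j|\le q$.

Choose a finite field $\mathbb F$ and an integer $r\ge2$. Identify the positions of $X$ with the points of $\{0,1\}^\mu\subseteq\mathbb F^\mu$. A *frame* is a pair $t=(t_1,t_2)$ in $\mathcal T=\mathbb F^\mu\times\mathbb F^\mu$. For a point $p$, put

$$\Pi_{p,t}(x_1,x_2)=p+x_1(t_1-p)+x_2(t_2-p).$$

A *view* for $(t,j)$ is an $\mathbb F$-valued function $\phi$ on the union of the images of the maps $\Pi_{p,t}$, $p\in Q_j$, such that each $\phi\circ\Pi_{p,t}$ is a polynomial of total degree at most $\mu$. Its domain contains $t_1$ and $Q_j$. We read the bit at $p\in Q_j$ as one if $\phi(p)=1$ and as zero otherwise.

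**Rows and budget.** There is a row $(i,t,j,\omega,\phi)$ for every site $i$, frame $t$, index $j\in[k]$, tag $\omega\in\Omega_i$, and view $\phi$ for $(t,j)$. Its *location* is $(i,t,j)$. The budget is the number of locations, $\Gamma=H|\mathcal T|k$.

Two rows *conflict* if their views differ at a common point, or if they have the same site and different tags. In particular, distinct rows at one location conflict.

**Columns.** A set of rows is *basic* if its rows share $i,t,\omega$, and there is an $\alpha$ such that the index of each row belongs to $C_\alpha$ according to that row's own bits. A set is *admissible* if all of its conflict-free subsets are basic. Subsets of admissible sets are admissible, and so are sets of pairwise conflicting rows.

The recourse columns are the nonempty admissible sets with at most $r$ rows. Each has unit cost and an integer variable. With $n$ rows, there are $m\le(n+1)^r$ columns.

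Given $X$ and tags $\omega_1,\dots,\omega_H$, the *honest scenario* has one row at each location. Its tag is $\omega_i$, and its view is the restriction of the multilinear extension of $X$.

**Proposition 5.** *There is an absolute constant $c'$ such that the following statements hold whenever $|\mathbb F|\ge(2\mu qr)^{c'}$.*

*(a) Covering the rows of an honest scenario at a set $I$ of sites requires at least $|\mathcal T|\sum_{i\in I}\tau(X,\omega_i)$ columns.*

*(b) For every set $S$ of at most $\Gamma$ rows there are strings $X^1,\dots,X^J$, with $J\le(2qr)^{c'}$, such that $S$ can be covered by at most*

$$|\mathcal T|\sum_{i=1}^H\tau_i+\frac{2\Gamma}{r}\tag{9}$$

*columns. Here $\tau_i$ is the maximum of $\tau(X^l,\omega)$ over all $l$ and all tags $\omega$ that occur in $S$ at site $i$. An empty maximum is zero.*

*Proof.* An honest scenario is conflict-free. So each column meets it in a basic set, which lies within one pair $(i,t)$ and one set $C_\alpha(X,\omega_i)$. This proves (a).

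We prove (b) in four steps. Every inequality below that requires a large field holds once $c'$ is large enough.

*Step 1: Removing conflicts.* As long as possible, remove $r$ pairwise conflicting rows from $S$ and cover them with one column. Let $S_1$ be the remainder. For $z\in\mathbb F^\mu$, let $\mathcal L(z)$ be the set of values that the views in $S_1$ take at $z$. Rows giving different values conflict, so $|\mathcal L(z)|<r$.

*Step 2: Recording polynomials.* Put $\gamma=1/(2qr)$ and $\delta=\gamma/(4r)$. Suppose that some polynomial $P$ of total degree at most $\mu$ has $P(z)\in\mathcal L(z)$ on at least a $\delta^c/2$ fraction of the points. Then record $P$, delete $P(z)$ from every $\mathcal L(z)$, and repeat.

Each round lowers the average list size by at least $\delta^c/2$. So we record distinct polynomials $P_1,\dots,P_J$ with $J\le2r/\delta^c\le(2qr)^{c'}$. Let $X^l$ be the bits read from $P_l$. From now on, $\mathcal L$ denotes the final lists.

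*Step 3: The recorded polynomials explain almost all views.* Call $(p,t)$ *bad* if some row of $S_1$ has frame $t$, has $p\in Q_j$, and satisfies $\phi\circ\Pi_{p,t}\ne P_l\circ\Pi_{p,t}$ for every $l$. We claim that, for each $p$, at most a $\gamma$ fraction of the frames are bad.

Suppose otherwise. For each bad frame, fix a polynomial $h_t=\phi\circ\Pi_{p,t}$ witnessing this. By the Schwartz–Zippel lemma, $h_t$ agrees with some $P_l\circ\Pi_{p,t}$ on at most $J\mu|\mathbb F|$ parameter pairs. At every other pair, its value lies in the final list of the corresponding point.

Choose $f(z)$ uniformly from $\mathcal L(z)$, and put $f(z)=z_1^{\mu+1}$ if this list is empty. Choose $t\in\mathcal T$, $\theta\in\mathbb F\setminus\{0\}$ and $\zeta\in\mathbb F$ uniformly. The pair $x=(\theta(1-\zeta),\theta\zeta)$ is uniform over $|\mathbb F|(|\mathbb F|-1)$ pairs. Hence

$$\Pr\big[(p,t)\text{ is bad and }f(\Pi_{p,t}(x))=h_t(x)\big]\ge\frac\gamma r\Big(1-\frac{J\mu}{|\mathbb F|-1}\Big)\ge2\delta.$$

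Fix an $f$ for which this probability is at least $2\delta$. As $\zeta$ varies, $\Pi_{p,t}(x)$ traverses the line through $p+\theta(t_1-p)$ and $p+\theta(t_2-p)$, and $h_t(x)$ has degree at most $\mu$ in $\zeta$. These two points are independent and uniform, and they coincide with probability $|\mathbb F|^{-\mu}\le\delta$.

Thus Fact 3 applies, and some polynomial of degree at most $\mu$ agrees with $f$ on at least a $\delta^c$ fraction of the points. It agrees with $z_1^{\mu+1}$ on at most a fraction $(\mu+1)/|\mathbb F|\le\delta^c/2$. So Step 2 would not have stopped, which proves the claim.

*Step 4: Covering.* Call a location $(i,t,j)$ *exceptional* if $(p,t)$ is bad for some $p\in Q_j$, or if two recorded polynomials agree at $t_1$. The fraction of exceptional locations is at most $q\gamma+J^2\mu/|\mathbb F|\le1/r$. The rows of $S_1$ at one such location form an admissible set. This uses at most $\Gamma/r$ admissible sets.

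For any other row of $S_1$, each plane of its view agrees with a recorded polynomial. All these planes contain $t_1$, where the recorded polynomials take distinct values. So the whole view agrees with a single $P_l$.

Fix $(i,t)$ and group these rows by $(\omega,l)$. Each group is the union of at most $\tau(X^l,\omega)\le\tau_i$ basic sets. Rows in different groups conflict, through either their tags or their values at $t_1$. Therefore a union of one basic set from each group is admissible, and all the groups together are covered by $\tau_i$ admissible sets.

Finally, make the admissible sets disjoint and split them into pieces of at most $r$ rows. This adds at most $|S_1|/r$ sets. Step 1 used $(|S|-|S_1|)/r$ columns, and (9) follows. □

### 4.4 Proof of Theorem 2

Let $\nu$ bound the size and the number of variables of the given quantified formula. We may assume that $\nu$ is large. Fix a binary code with polynomial-time maps $\mathrm{Enc}$ and $\mathrm{Dec}$ that corrects a constant fraction of errors (Spielman 1996). Pad the codewords to a length $2^\mu$, which will be polynomial in $\nu$. The decoder returns a well-formed message on every input, using a default when necessary.

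In both parts we apply Fact 1 to a circuit of polynomial size, and then Propositions 4 and 5 with

$$\rho=\lceil(\log\nu)^{5/\epsilon}\rceil,\qquad r=\lceil k/(\epsilon s)\rceil,\qquad \nu\le|\mathbb F|\le2\nu.$$

If some $Q_j$ is empty, we add an arbitrary position to it. The numbers $\mu,q,r,J$ and $k/s$ are polylogarithmic in $\nu$, so the field is large enough.

There will be $\nu^{O(1)}$ sites and $2^{O(\log^2\nu)}$ tags. Each location has at most $|\mathbb F|^{q(\mu+1)^2}$ views, and $q\le\log\nu$. Hence $\ln(n+1)\le(\log\nu)^5\le\rho^\epsilon$, and

$$\ln\ln m\le\ln r+\ln\ln(n+1)\le(1+2\epsilon)\ln\rho.\tag{10}$$

The columns can be listed by testing all sets of at most $r$ rows, so the construction takes quasi-polynomial time. Put $s^*=H|\mathcal T|s$, and note that $2\Gamma/r\le2\epsilon s^*$. We will show that

$$\text{true}\ \Rightarrow\ \mathrm{OPT}\le(1+4\epsilon)s^*,\qquad\text{false}\ \Rightarrow\ \mathrm{OPT}>(1-3\epsilon)s^*\ln\rho.\tag{11}$$

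By (10), this gap is at least $(1-9\epsilon)\ln\ln m$. Since $\epsilon$ is arbitrary, the theorem follows.

**(i) No first stage.** Consider $\forall x\,\exists x'\,\varphi(x,x')$. Use one site and one tag. Let the circuit accept $X$ if $\varphi(\mathrm{Dec}(X),x')$ holds for some $x'$.

If the formula is true, every string is accepted and has cover number at most $s$. So (9) gives the first implication in (11). If the formula is false, take a counterexample $x$. Then $\mathrm{Enc}(x)$ has constant relative distance from all accepted strings. Propositions 4(c) and 5(a) give the second implication.

**(ii) Integer first stage.** Consider $\exists a\,\forall x\,\exists x'\,\varphi(a,x,x')$. Let $H$ be a prime between $\nu^4$ and $2\nu^4$, and identify the sites with $\mathbb F_H$. View the bits of $a$ as the coefficients of a polynomial $a(\cdot)$ over $\mathbb F_H$ of degree less than $\nu$. Put $d=\lceil\log\nu\rceil$. A tag at site $i$ consists of $i$ and a list of $d$ elements of $\mathbb F_H$. We write $b\in\omega$ if $b$ is on the list of $\omega$.

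An *attack* consists of one tag $\omega_i$ for each site and $2\nu d$ assignments to $x$. It *names* $a$ if $a(i)\in\omega_i$ for at least $H/\nu$ sites.

An attack names fewer than $2\nu d$ strings. Otherwise, take $2\nu d$ of them. Any two agree at fewer than $\nu$ sites, so the lists would contain at least

$$2\nu d\cdot H/\nu-(2\nu d)^2\nu/2>dH$$

distinct site–value pairs, which is impossible.

An attack is *answerable* if it names some $a$ such that $\varphi(a,x,\cdot)$ is satisfiable for every $x$ in the attack. This is an NP property.

The circuit has two inputs $X,X'$ of equal length. It decodes $X$ as an attack and $X'$ as a tag $\omega$ at some site $i$. It accepts if the attack is answerable or if $\omega$ differs from the attack's tag at site $i$. Define $C_\alpha(X,\omega)$ by using $Z=(X,\mathrm{Enc}(\omega))$ in Proposition 4. The sets $Q_j$ then do not depend on the tag, as Section 4.3 requires.

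For each site $i$ and each $b\in\mathbb F_H$, introduce an integer first-stage variable of cost $\epsilon|\mathcal T|s$. Its column covers exactly the rows at site $i$ whose tag does *not* contain $b$.

*Suppose that the formula is true,* with witness $a^*$. Buy the column $(i,a^*(i))$ at each site, at total cost $\epsilon s^*$. In any scenario, the set $S$ of demanded rows that remain uncovered uses only tags containing $a^*(i)$. Apply Proposition 5(b) to $S$.

If $\mathrm{Dec}(X^l)$ is answerable, then $\tau(X^l,\omega)\le s$ for every tag. Otherwise it does not name $a^*$. Then, at all but $H/\nu$ sites, its tag omits $a^*(i)$ and so differs from every tag that occurs there in $S$. At those sites the circuit again accepts, and the cover number is at most $s$.

Thus $\tau_i\le s$ at all but $JH/\nu$ sites, and $\tau_i\le k$ everywhere. Since $Jk/(\nu s)\le\epsilon$ for large $\nu$, (9) bounds the recourse cost by $(1+3\epsilon)s^*$. This gives the first implication in (11).

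*Suppose that the formula is false.* We need only consider a first-stage decision of cost less than $s^*\ln\rho$. It buys fewer than $H(\ln\rho)/\epsilon$ columns. Since $d\ge(\ln\rho)/\epsilon^2$ for large $\nu$, there is a set $I$ of at least $(1-\epsilon)H$ sites at each of which it buys at most $d$ columns.

For $i\in I$, choose a tag $\omega_i$ that contains all values bought at $i$. Choose the other tags arbitrarily. For each string $a$ named by these tags, include an $x$ for which $\varphi(a,x,\cdot)$ is unsatisfiable. After padding, this is an attack that is not answerable. Let $X$ be its encoding.

For every $i$, the pair $(X,\mathrm{Enc}(\omega_i))$ has constant relative distance from all accepted inputs. Hence $\tau(X,\omega_i)>(1-2\epsilon)s\ln\rho$. The first stage covers no row of the corresponding honest scenario at the sites of $I$. By Proposition 5(a), the recourse cost exceeds $(1-\epsilon)(1-2\epsilon)s^*\ln\rho$. This gives the second implication in (11). □

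**Remark 2.** *Unless the respective collapse in Corollary 1 occurs, neither loop of the nested algorithm of Zhao and Zeng (2012) is guaranteed to reach $UB/LB\le(1-\epsilon)\ln\ln m$ in polynomially many iterations. For the outer loop, this holds even if every inner problem is solved exactly at no cost. Their extended relatively complete recourse assumption can be met by adding a continuous slack of unit cost to each row. This preserves the values of our instances and at most doubles $m$.*

## 5 Conclusion

For two-stage robust covering with a cardinality-constrained uncertainty set, one additional MIP turns a solver for LP recourse into a $(1+o(1))\ln\ln m$-approximation for mixed integer recourse. Improving the leading constant is hard, under quasi-polynomial reductions, for the next level of the polynomial hierarchy. This holds both for the max–min subproblem and for the full problem with an integer first stage.

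The guarantee is asymptotic. Its additive constant has not been optimized, and we make no claim about computational performance. The model also excludes packing side constraints, such as the workload limits in the rostering application of Zhao and Zeng (2012). Two questions remain open: whether a doubly logarithmic ratio survives upper bounds on variables or several overlapping budgets, and what the best ratio is when the first stage is integer and only an MIP oracle is available.
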